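\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assume}{Assumption}
\newtheorem{hyp}{H}
\newtheorem{problem}{Problem}

\newcommand{\alphavec}{\boldsymbol{\alpha}}
\newcommand{\thetavec}{{\boldsymbol{\theta}}}
\newcommand{\htheta}{\hat{\boldsymbol{\theta}}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bfg}{\mathbf{g}}
\newcommand{\bfd}{\mathbf{d}}
\newcommand{\pd}{\partial}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\mean}[1]{\langle #1\rangle}

\begin{document}

\title{\bf Decentralized adaptation with monotone parametrization and finite-energy couplings: removing the small-gain condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study decentralized adaptive control of finitely many interconnected systems whose goal functions have relative degree one and whose uncertainties are monotone in a linear functional of the parameters. Tyukin and van Leeuwen solved this problem for two systems under a small-gain condition. We show that the condition can be dropped once two scalar states are added to each local controller. We assume that the target motions are bounded, and that the state and the energy of the couplings stay bounded as long as the deviations from these motions obey chosen $L_\infty$ and $L_2$ bounds. No gain or growth rate of the couplings has to be known. The deviations then obey the chosen bounds and tend to zero, and the feedback gains stay bounded. Sector bounds on the parametrization are needed only in a weakened, local form. For locally Lipschitz uncertainties, the realizability equation of the adaptation law can be replaced by an observer, whose own gain may be unbounded. For the unmodified controller, with sector $[D_1,D]$ and linear gain bounds, we find the exact worst-case threshold: the factor $1+D/D_1$ in the small-gain condition can be replaced by $(D+D_1)/(2\sqrt{DD_1})$, and by nothing smaller.

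{\it Keywords:} nonlinear parametrization; decentralized adaptive control; small-gain condition; barrier functions; monotone functions
\end{abstract}

\section*{Notation}

The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm, $\|\bfx\|^2_\Gamma=\bfx^T\Gamma\bfx$, and $\oplus$ is concatenation of vectors. We write $\|\cdot\|_{p,T}$ for the norm of $L_p[t_0,T]$, and $L_p$ for $L_p[t_0,\infty)$. The spectral radius of a matrix $M$ is $\rho(M)$, the mean of a periodic function $y$ is $\mean{y}$, and $L_{\bff}\psi=(\pd\psi/\pd\bfx)\bff$. A function is {\it uniformly locally bounded} (or {\it Lipschitz}) if it is bounded (or Lipschitz) on bounded sets of its arguments other than $t$, with constants independent of $t$. Our differential equations have continuous right-hand sides. Uniqueness is not assumed, and assertions about a closed loop concern all of its maximal solutions.

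\section{Introduction}

A decentralized adaptive controller must compensate for its own unknown parameters while being disturbed by neighbours that it cannot observe. Tyukin and van Leeuwen \cite{TvL} treated this problem for two systems with monotone nonlinear parametrization, using the adaptation algorithms in finite form of \cite{finite,TPvL}. Their main result, \cite[Theorem 2]{TvL}, gives boundedness and convergence under a small-gain condition. For linear gain bounds it reads
\begin{equation}\label{eq:old}
\beta_{12}\beta_{21}\,g_1g_2\Big(1+\frac{D_1}{D_{1,1}}\Big)\Big(1+\frac{D_2}{D_{2,1}}\Big)<1 .
\end{equation}
Here $\beta_{ij}$ bound the couplings, $g_i$ are the $L_2$ gains of the target dynamics, and $[D_{i,1},D_i]$ is a global sector for the $i$-th parametrization. A partial differential equation must also be solved to realize the algorithm.

There are several ways to avoid small-gain conditions in related problems. Adaptive gains handle couplings bounded by known functions with unknown coefficients \cite{GS,SS,Jiang}. Karafyllis and Krsti\'c \cite{KK} obtain practical regulation of a scalar system coupled to unknown dynamics, even under persistent disturbances, assuming a quadratic dissipation inequality and a known growth function. Funnel control \cite{IRS,survey} needs no growth bound. A funnel of positive width, however, guarantees only approximate tracking, and a funnel that closes \cite{LT} requires an unbounded gain. Exact convergence inside a funnel has been obtained for single plants by adding an internal model \cite{BHT} or integral action \cite{Verginis}. For monotone parametrizations, Boffi and Slotine \cite{BS} develop further algorithms under the assumption of \cite{TPvL}. Wang and Kellett \cite{WK} allow local monotonicity and avoid the partial differential equation, under persistent excitation and a small-gain condition.

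We improve \cite[Theorem 2]{TvL} in two ways. Theorem \ref{th:main} removes the small-gain condition, for any finite number of systems. Each controller is given a budget for the amplitude and the {\it energy} of its deviation from a bounded target motion, and a barrier enforces the budget. The couplings need only have finite energy, and the state remain bounded, while the budgets are respected. The estimator then leaves a residual of finite energy, and such a residual cannot exhaust the budget. This gives exact convergence with bounded gains, without excitation, for couplings of unknown nonlinear growth. Saturating and exponential parametrizations become admissible too. The barrier combines two known ideas: a gain that blows up at a boundary \cite{IRS,TGT}, and a gain driven by the integral of the squared error (see \cite[Section 1.1]{survey}). We have not found the resulting energy barrier in earlier work on this problem.

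Theorem \ref{th:sharp} shows that the controller of \cite{TvL} does have to be modified. It finds the exact worst-case threshold for that controller under global sector bounds and linear gain bounds, leaving only the case of equality undecided. Each bracket in (\ref{eq:old}) turns out to be too large by exactly the factor $2\sqrt{D_i/D_{i,1}}$.

Section 2 states the problem. Section 3 introduces the controllers and the estimates for one subsystem. Section 4 contains the main results and an example, Section 5 concludes, and Section 6 gives the proofs.

\section{Problem Formulation}

Consider systems $\mathcal{S}_i$, $i=1,\dots,N$, with states $\bfx_i=\bfx_{i,1}\oplus\bfx_{i,2}$:
\begin{equation}\label{eq:plant}
\begin{split}
\dot\bfx_{i,1}&=\bff_{i,1}(\bfx_i,t)+\bfg_{i,1}(\bfx_i)u_i,\\
\dot\bfx_{i,2}&=\bff_{i,2}(\bfx_i,\thetavec_i,t)+\gamma_i(\bfx_1,\dots,\bfx_N,t)+\bfg_{i,2}(\bfx_i)u_i .
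\end{split}
\end{equation}
All functions are continuous and the inputs $u_i$ are scalar. The constant vectors $\thetavec_i$ and the couplings $\gamma_i$ are unknown. Put $\bff_i=\bff_{i,1}\oplus\bff_{i,2}$ and $\bfg_i=\bfg_{i,1}\oplus\bfg_{i,2}$. Each system has a goal function $\psi_i(\bfx_i,t)\in\mathcal{C}^1$ with $L_{\bfg_i}\psi_i\neq0$ everywhere. We denote
\[
f_i(\bfx_i,\thetavec_i,t)=L_{\bff_i}\psi_i,\qquad h_i=\frac{\pd\psi_i}{\pd\bfx_{i,2}}\gamma_i .
\]
The desired behaviour of $\psi_i$ is specified by a known continuous function $\varphi_i$. The {\it target motion} $\xi_i$ and the {\it deviation} $e_i$ are given by
\begin{equation}\label{eq:target}
\dot\xi_i=-\varphi_i(\xi_i,t),\quad \xi_i(t_0)=\psi_i(\bfx_i(t_0),t_0),\qquad e_i=\psi_i-\xi_i .
\end{equation}

\begin{problem}\normalfont
For each $i$, find a controller that measures only $\bfx_i$ and generates an estimate $\htheta_i$, such that

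1) the closed loop is forward-complete;

2) the states $\bfx_i$, the estimates $\htheta_i$ and the feedback gains are bounded;

3) $e_i\to0$, and the residual $\tilde f_i=f_i(\bfx_i,\thetavec_i,t)-f_i(\bfx_i,\htheta_i,t)$ belongs to $L_2$.
\end{problem}

Under the hypotheses of the convergence statement in \cite{TvL} the target motions tend to zero, so that 3) includes the goal $\psi_i\to0$ of that paper. The requirement $\tilde f_i\in L_2$ means that the parametric uncertainty is cancelled by the estimate and not merely suppressed by feedback.

\section{Assumptions and properties of the decoupled systems}

In this section we fix one system, omit the index $i$, and regard its coupling as an arbitrary continuous function of time. Thus $\bfx=\bfx_1\oplus\bfx_2$ is the partition of the local state. Let $\alphavec(\bfx,t)\in\mathcal{C}^1$ be a known function. We consider parametrizations for which
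\begin{equation}\label{eq:slope}
f(\bfx,\htheta,t)-f(\bfx,\thetavec,t)=m\,\alphavec(\bfx,t)^T(\htheta-\thetavec),
\end{equation}
where the slope $m>0$ may depend on all the arguments.

\begin{assume}[Global sector]\label{as:global}
There are constants $D\geq D_1>0$ such that (\ref{eq:slope}) always holds with $m\in[D_1,D]$.
\end{assume}

This is equivalent to Assumptions 3 and 4 of \cite{TvL} taken together. Our first main result uses only the following weaker property.

\begin{assume}[Local sector]\label{as:local}
For the true $\thetavec$ and each $R>0$ there are a constant $D_1>0$ and a non-decreasing function $\bar D$ such that, for $\|\bfx\|\leq R$ and all $\htheta$ and $t$, equality (\ref{eq:slope}) holds with
\[
\frac{D_1}{1+\|\htheta-\thetavec\|^2}\leq m\leq\bar D(\|\htheta-\thetavec\|).
\]
\end{assume}

Assumption \ref{as:local} holds for $f=F(\alphavec^T\thetavec)$ whenever $F\in\mathcal{C}^1$, $F'>0$, and $\alphavec$ is uniformly locally bounded. Indeed, let $\|\alphavec\|\leq A$ for $\|\bfx\|\leq R$, and let $c$ be the minimum of $F'(s)$ over $|s|\leq A\|\thetavec\|+1$. By monotonicity, $|F(\alphavec^T\thetavec+s)-F(\alphavec^T\thetavec)|\geq c\min\{|s|,1\}$ for all $s$. Hence $m\geq c/(1+A\|\htheta-\thetavec\|)$, and $D_1=c/(1+A)$ will do. The mean value theorem supplies $\bar D$. In particular $F=\tanh$ and $F=\exp$ are allowed, although neither has a global sector.

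\begin{assume}[Realizability]\label{as:pde}
A function $\Psi(\bfx,t)\in\mathcal{C}^1$ is known such that $\pd\Psi/\pd\bfx_2=\psi\,\pd\alphavec/\pd\bfx_2$.
\end{assume}

\begin{assume}[Bounded target motion]\label{as:target}
There is a constant $\Xi$ such that every solution of the initial value problem in (\ref{eq:target}) satisfies $|\xi(t)|\leq\Xi$.
\end{assume}

Assumption \ref{as:pde} is Assumption 5 of \cite{TvL}. Assumption \ref{as:target} concerns the unperturbed target dynamics only. It asks for neither stability nor an input-output gain. Some convergence statements also use the following regularity properties.

\begin{hyp}\label{h:phi}
The function $\varphi$ is uniformly locally bounded.
\end{hyp}

\begin{hyp}\label{h:f}
The function $f$ is of class $\mathcal{C}^1$. It is uniformly locally bounded, and so are its first derivatives, $\alphavec$, $\pd\psi/\pd t$, $(L_\bfg\psi)^{-1}$, $\bff$ and $\gamma$.
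\end{hyp}

We use the control and the adaptation algorithm of \cite{TvL}, with one term $\nu$ left free:
\begin{equation}\label{eq:control}
u=(L_\bfg\psi)^{-1}\Big(-f(\bfx,\htheta,t)-\nu-\frac{\pd\psi}{\pd t}\Big),
\end{equation}
\begin{equation}\label{eq:adapt}
\htheta=\Gamma(\psi\alphavec-\Psi+\htheta_I),\qquad
\dot{\htheta}_I=\nu\alphavec+\mathcal{D}\Psi-\psi\,\mathcal{D}\alphavec .
\end{equation}
Here $\Gamma=\Gamma^T>0$, the value $\htheta_I(t_0)$ is arbitrary, and $\mathcal{D}\Phi=\pd\Phi/\pd t+(\pd\Phi/\pd\bfx_1)(\bff_1+\bfg_1u)$. The controller of \cite{TvL} corresponds to
\begin{equation}\label{eq:nu_old}
\nu=\varphi(\psi,t).
\end{equation}

To define the new controller, choose any budgets $a,b>0$. Choose also a continuous function $k:(-\infty,1)\to[0,\infty)$ such that
\[
k(Q)=0\ \text{ for } Q\leq\tfrac12,\qquad W(Q):=\int_0^Qk(q)\,dq\to\infty\ \text{ as } Q\to1 .
\]
One such function is $k(Q)=\max\{0,2Q-1\}^2/(1-Q)$. The controller integrates (\ref{eq:target}) and one further scalar equation:
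\begin{equation}\label{eq:nu_new}
\nu=\bar\varphi+v,\quad v=k(Q)e,\quad Q=\frac{e^2}{a^2}+\frac{r}{b^2},\quad \dot r=e^2,\quad r(t_0)=0 .
\end{equation}
If $\varphi$ is uniformly locally Lipschitz, we take $\bar\varphi=\varphi(\psi,t)$ and let $L$ be its Lipschitz constant on $[-\Xi-a,\Xi+a]$. Otherwise we take $\bar\varphi=\varphi(\xi,t)$ and $L=0$. The closed loop is defined on the open set $Q<1$, where in both cases
\begin{equation}\label{eq:lip}
|\varphi(\xi,t)-\bar\varphi|\leq L|e| .
\end{equation}

\begin{theorem}[Properties of the decoupled systems]\label{th:decoupled}
Let Assumption \ref{as:pde} hold. Consider a solution of (\ref{eq:plant}), (\ref{eq:control}), (\ref{eq:adapt}) on $[t_0,T]$ with continuous $\nu$, and put
\[
\zeta=\tilde f+h,\qquad V=\tfrac12\|\htheta-\thetavec\|^2_{\Gamma^{-1}} .
\]

P1) Under Assumption \ref{as:global},
\begin{equation}\label{eq:P1}
\|\zeta\|_{2,T}^2+(D+D_1)V(T)\leq\kappa^2\|h\|_{2,T}^2+(D+D_1)V(t_0),\qquad
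\kappa=\frac{D+D_1}{2\sqrt{DD_1}} .
\end{equation}

P2) Let Assumption \ref{as:local} hold, $\|\bfx\|_{\infty,T}\leq R$ and $\|h\|_{2,T}\leq E$. Then $\|\htheta-\thetavec\|_{\infty,T}$, $\|\tilde f\|_{2,T}$ and $\|\zeta\|_{2,T}$ have bounds that depend only on $E$, $\Gamma$, $V(t_0)$ and the data $D_1$, $\bar D$ belonging to $R$.

P3) Let Assumption \ref{as:target} hold and let $\nu$ be given by (\ref{eq:nu_new}). Then, with $B=Lb+a^2/(2b)$,
\begin{equation}\label{eq:P3}
\|v\|_{2,T}\leq\|\zeta\|_{2,T}+B,\qquad
W(Q(T))\leq\frac{(\|\zeta\|_{2,T}+B)^2}{2a^2}.
\end{equation}
\end{theorem}

The number $\kappa^2$ is the constant in Kantorovich's inequality. For $D=D_1$ we have $\kappa=1$, and P1) is the continuous-time form of the known $H^\infty$ bound for the LMS algorithm \cite{HSK}.

\section{Main Results}

We now return to the interconnection and restore the indices.

\begin{theorem}[Interconnection without a small-gain condition]\label{th:main}
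Let systems (\ref{eq:plant}) be controlled by (\ref{eq:target}), (\ref{eq:control}), (\ref{eq:adapt}), (\ref{eq:nu_new}). Fix an initial state and suppose that

1) each system satisfies Assumptions \ref{as:local}, \ref{as:pde} and \ref{as:target};

2) there are constants $R$ and $E$, which need not be known, such that for every $T$ and every solution of (\ref{eq:plant}), (\ref{eq:target}) on $[t_0,T]$ with this initial state and continuous inputs, the inequalities
\begin{equation}\label{eq:premise}
\|e_j\|_{\infty,T}\leq a_j,\quad\|e_j\|_{2,T}\leq b_j\qquad(j=1,\dots,N)
\end{equation}
imply $\|\bfx_i\|_{\infty,T}\leq R$ and $\|h_i\|_{2,T}\leq E$ for all $i$.

\noindent Then the following hold for every $i$.

C1) The closed loop is forward-complete, $\bfx_i$ and $\htheta_i$ are bounded, and $\sup_tQ_i(t)<1$. In particular, the gain $k_i(Q_i)$ is bounded, $\sup_t|e_i(t)|<a_i$ and $\|e_i\|_{2,\infty}<b_i$. Moreover, $\tilde f_i,v_i\in L_2$.

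C2) As $t\to\infty$, we have $e_i\to0$ and $v_i\to0$, and $k_i(Q_i)$ has a finite limit. Thus $\psi_i\to0$ whenever $\xi_i\to0$.

C3) If H\ref{h:phi} and H\ref{h:f} hold, then $\tilde f_i\to0$.
\end{theorem}

Let us compare the hypotheses with those of \cite[Theorem 2]{TvL}. Conditions 2) and 3) of that theorem, applied with zero input, give $\xi_j\in L_\infty\cap L_2$. Hence Assumption \ref{as:target} holds, and $\xi_j\to0$ under H\ref{h:phi} by Barbalat's lemma. Inequalities (\ref{eq:premise}) then bound each $\psi_j$ in $L_\infty$ and $L_2$, so conditions 1) and 5) of that theorem supply $R$ and $E$. Its condition 4) is Assumption \ref{as:global}. Therefore {\it Theorem \ref{th:main} applies, with arbitrary budgets, to every interconnection considered there, whether or not the small-gain inequality holds.} For C3), our H\ref{h:f} lists more bounds than \cite{TvL} states. They serve to bound the time derivative of $\tilde f_i$, a step that the proof in \cite{TvL} also takes.

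Condition 2) covers much more than linearly bounded couplings. Suppose that bounded goal functions imply a bounded state. Then it is enough that
\[
|h_i|\leq\beta\big(\max_j\|\bfx_j\|\big)\sum_j|e_j|+\varepsilon(t)
\]
for some unknown non-decreasing $\beta$ and some $\varepsilon\in L_2$. Any nonlinear $L_2$ gain from the deviations to $h_i$ is also admissible. If $\xi_j\in L_2$, one may write $\psi_j$ in place of $e_j$ here. The bounds in C1) depend on the other systems only through $R$ and $E$, and not otherwise on $N$.

The barrier acts only after half of the budget is in use. If $\varphi_i$ is uniformly locally Lipschitz, then (\ref{eq:nu_new}) coincides with (\ref{eq:nu_old}) while $Q_i\leq1/2$. In that case, any solution produced by the controller of \cite{TvL} with all $e_i\in L_\infty\cap L_2$ is left unchanged when the budgets are large enough.

The gain need not be much larger than the amplitude constraint forces it to be. Take $k(Q)=(1-Q)^{-2}\exp(1/(1-Q))$ near $Q=1$. Then $k=O(W\log^2W)$, so by (\ref{eq:P3}) the gain is $O(Z\log^2Z)$ for large $Z=\|\zeta\|^2_{2,t}$. Conversely, consider $\dot e=\zeta-v$, $e(t_0)=0$, with any causal feedback satisfying $|v|\leq K(Z)|e|$, where $K$ is positive and continuous. The input $\zeta=2aK(Z)$ gives $de/dZ\geq1/(4aK(Z))$ while $|e|<a$. If $\int^\infty dZ/K(Z)=\infty$, an input of finite energy therefore drives $e$ to $a$. So a gain of order $Z\log Z$ cannot protect this channel against all inputs in $L_2$.

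The same barrier removes Assumption \ref{as:pde}. The idea of replacing $\bfx_2$ in the algorithm by the output of an auxiliary system is the embedding technique of \cite{finite}, also discussed in \cite{TvL}. The barrier provides such a system without any structural condition on $\bff_2$. Omitting the index $i$, put $\hat\bfx=\bfx_1\oplus\hat\bfx_2$, $\tilde\bfx=\bfx_2-\hat\bfx_2$, $\hat\bfx_2(t_0)=\bfx_2(t_0)$, and replace (\ref{eq:adapt}) by
\begin{equation}\label{eq:observer}
\begin{split}
&\dot{\hat\bfx}_2=\bff_2(\hat\bfx,\htheta,t)+\bfg_2(\bfx)u+k(Q^o)\tilde\bfx,\qquad Q^o=\|\tilde\bfx\|^2+\|\tilde\bfx\|^2_{2,t},\\
&\htheta=\Gamma\big(\psi\,\alphavec(\hat\bfx,t)+\htheta_I\big),\qquad
\dot{\htheta}_I=\nu\,\alphavec(\hat\bfx,t)-\psi\,\frac{d}{dt}\alphavec(\hat\bfx,t),
\end{split}
\end{equation}
where $\psi=\psi(\bfx,t)$. The total derivative is computed from the known right-hand sides for $\bfx_1$ and $\hat\bfx_2$.

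\begin{corollary}\label{cor}
In Theorem \ref{th:main}, replace Assumption \ref{as:pde} by the requirement that each $f_i(\cdot,\thetavec_i,t)$ be uniformly locally Lipschitz. Use (\ref{eq:observer}), and replace $f_i(\bfx_i,\htheta_i,t)$ by $f_i(\hat\bfx_i,\htheta_i,t)$ in (\ref{eq:control}) and in $\tilde f_i$. Then C1) and C2) remain true. The observer gain $k(Q^o)$ of each system is bounded on bounded intervals. It is bounded on $[t_0,\infty)$ if
\[
\bfd:=\bff_2(\bfx,\thetavec,t)+\gamma-\bff_2(\hat\bfx,\htheta,t)\in L_2 .
\]
\end{corollary}

We next determine what can be achieved without the barrier.

\begin{theorem}[Exact threshold for the unmodified controller]\label{th:sharp}
Fix numbers $D_i\geq D_{i,1}>0$, $g_i>0$ and $\beta_{ij}\geq0$, with $\beta_{ii}=0$. Consider all interconnections (\ref{eq:plant}), controlled by (\ref{eq:control}), (\ref{eq:adapt}), (\ref{eq:nu_old}), such that

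1) Assumption \ref{as:global} with constants $D_i$, $D_{i,1}$ and Assumption \ref{as:pde} hold;

2) for each initial state, a bound on all $\|\psi_j\|_{\infty,T}$ implies a bound on all $\|\bfx_i\|_{\infty,T}$ that is independent of $T$;

3) for every continuous input $\zeta$, the solutions of $\dot\psi=-\varphi_i(\psi,t)+\zeta$ satisfy
\[
\|\psi\|_{2,T}\leq C+g_i\|\zeta\|_{2,T},\qquad\|\psi\|_{\infty,T}\leq\gamma_\infty(\|\zeta\|_{2,T}),
\]
where the constant $C$ and the non-decreasing function $\gamma_\infty$ may depend on $\psi(t_0)$, but not on $T$ or $\zeta$;

4) $h_i^2\leq\sum_j\beta_{ij}^2\psi_j^2$.

\noindent Let $M$ be the matrix with entries
\[
M_{ij}=(\kappa_ig_i\beta_{ij})^2,\qquad\kappa_i=\frac{D_i+D_{i,1}}{2\sqrt{D_iD_{i,1}}} .
\]

S1) If $\rho(M)<1$, every such closed loop is forward-complete, $\bfx_i$ and $\htheta_i$ are bounded, and $\psi_i,\tilde f_i\in L_2$. Moreover, $\psi_i\to0$ under H\ref{h:phi}, and $\tilde f_i\to0$ under H\ref{h:phi} and H\ref{h:f}. For this, 4) may be weakened to $\|h_i\|^2_{2,T}\leq C+\sum_j\beta_{ij}^2\|\psi_j\|^2_{2,T}$ with $C$ independent of $T$.

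S2) If $\rho(M)>1$, then for any scalar gains $\Gamma_i>0$ there is a time-periodic interconnection of scalar systems, satisfying 1)--4) and H\ref{h:phi}, whose state grows exponentially along some solution.
\end{theorem}

For two systems, $\rho(M)<1$ means
\begin{equation}\label{eq:new}
\beta_{12}\beta_{21}\,g_1g_2\,\kappa_1\kappa_2<1 ,
\end{equation}
which should be compared with (\ref{eq:old}). For $N=2$ the counterexample in S2) can be placed in the class considered in \cite{TvL}, as explained at the end of its proof. Converse small-gain theorems are known when the destabilizing block may be any operator of a given norm \cite{Shamma,KvdS}. Here the gains must be attained simultaneously by memoryless couplings, first-order target dynamics and the prescribed estimator, so a separate construction is needed.

\paragraph{Example}
Consider the coupled oscillators of \cite{TvL},
\[
\dot x_{i,1}=x_{i,2},\qquad\dot x_{i,2}=F_i\big(\theta_i(x_{i,1}-x_i^0)\big)+\gamma_i+u_i,\qquad i=1,2,
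\]
with known $x_i^0$, $F_1(s)=s+0.5\sin s$, $F_2(s)=s+0.6\sin s$, $\gamma_1=\mu_1x_{2,1}$ and $\gamma_2=\mu_2x_{1,1}$. Take $\psi_i=x_{i,1}+x_{i,2}$, $\varphi_i=\lambda_i\psi_i$ with $\lambda_i>0$, $\alpha_i=x_{i,1}-x_i^0$ and $\Psi_i=0$. Since $\dot x_{i,1}=-x_{i,1}+\psi_i$, we have
\begin{equation}\label{eq:ex}
\|x_{i,1}\|_{\infty,T}\leq|x_{i,1}(t_0)|+\|\psi_i\|_{\infty,T},\qquad
\|x_{i,1}\|^2_{2,T}\leq x_{i,1}(t_0)^2+\|\psi_i\|^2_{2,T}.
\end{equation}
Here $g_i=1/\lambda_i$, $\kappa_1=2/\sqrt3$ and $\kappa_2=5/4$. By S1), the unmodified controller steers the state to the origin if
\[
|\mu_1\mu_2|<\tfrac{2\sqrt3}{5}\lambda_1\lambda_2\approx0.69\,\lambda_1\lambda_2 .
\]
The bound obtained in \cite{TvL} is $0.05\,\lambda_1\lambda_2$. The new controller is
\[
\begin{split}
&u_i=-x_{i,2}-F_i(\hat\theta_i\alpha_i)-\nu_i,\qquad\nu_i=\lambda_i\psi_i+k_i(Q_i)e_i,\\
&\hat\theta_i=\Gamma_i(\psi_i\alpha_i+\hat\theta_{I,i}),\qquad\dot{\hat\theta}_{I,i}=\nu_i\alpha_i-\psi_ix_{i,2},
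\end{split}
\]
with $e_i=\psi_i-\psi_i(t_0)\exp(-\lambda_i(t-t_0))$. By (\ref{eq:ex}), inequalities (\ref{eq:premise}) bound the whole state in $L_\infty$ and $L_2$. Theorem \ref{th:main} therefore gives convergence to the origin for all $\mu_1$ and $\mu_2$. The same controller works if the $\gamma_i$ are arbitrary unknown locally Lipschitz functions of the whole state that vanish at the origin. The known functions $F_i$ may be any $\mathcal{C}^1$ functions with $F_i'>0$.

\section{Conclusion}

For the controller of \cite{TvL} a small-gain condition is unavoidable, and $\rho(M)=1$ is the exact worst-case threshold. A local barrier on the amplitude and energy of the deviations removes the need for such a condition, while keeping exact convergence and bounded feedback gains.

Three limitations remain. The case $\rho(M)=1$ is not decided. Without Assumption \ref{as:pde}, we bound the observer gain only when $\bfd\in L_2$. Finally, as in \cite{TvL}, persistent disturbances and measurement noise are not covered. They could use up the energy budget and make the gain grow without bound.

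\section{Proofs of the theorems}

\subsection{Proof of Theorem \ref{th:decoupled}}

Control (\ref{eq:control}) gives $\dot\psi=-\nu+\zeta$. When $\htheta$ in (\ref{eq:adapt}) is differentiated, the terms containing $\dot\bfx_2$ cancel by Assumption \ref{as:pde}, and the terms containing $\mathcal{D}$ cancel against $\dot{\htheta}_I$. What remains is $\Gamma(\dot\psi+\nu)\alphavec$. Thus, as in \cite{TvL},
\begin{equation}\label{eq:error}
\dot\psi=-\nu+\zeta,\qquad\dot{\htheta}=\Gamma\zeta\alphavec .
\end{equation}
Put $s=\alphavec^T(\htheta-\thetavec)$. By (\ref{eq:slope}) and (\ref{eq:error}),
\[
\tilde f=-ms,\qquad\zeta=h-ms,\qquad\dot V=s\zeta .
\]

To prove P1), let $S=D+D_1$ and substitute $s=(h-\zeta)/m$. Since $S-m>0$, maximization over $\zeta$ gives
\[
S\dot V+\zeta^2=\frac{S\zeta h-(S-m)\zeta^2}{m}\leq\frac{S^2h^2}{4m(S-m)}\leq\kappa^2h^2 .
\]
The last step uses $m(S-m)-DD_1=(D-m)(m-D_1)\geq0$. Integration yields (\ref{eq:P1}).

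To prove P2), put $U=1+2\|\Gamma\|V\geq1+\|\htheta-\thetavec\|^2$. Then $m\geq D_1/U$, and
\begin{equation}\label{eq:Vlocal}
\dot V=sh-ms^2\leq\frac{h^2}{2m}-\frac{ms^2}{2}\leq\frac{Uh^2}{2D_1}-\frac{ms^2}{2}.
\end{equation}
Hence $\dot U\leq\|\Gamma\|Uh^2/D_1$, and so $U\leq\bar U:=U(t_0)\exp(\|\Gamma\|E^2/D_1)$. This bounds $\htheta-\thetavec$ and gives $m\leq\bar D(\bar U^{1/2})$. Integrating (\ref{eq:Vlocal}), we obtain
\[
\|\tilde f\|^2_{2,T}\leq\bar D(\bar U^{1/2})\int_{t_0}^Tms^2\,dt\leq\bar D(\bar U^{1/2})\Big(2V(t_0)+\frac{\bar UE^2}{D_1}\Big).
\]
Finally, $\|\zeta\|_{2,T}\leq\|\tilde f\|_{2,T}+E$.

To prove P3), note that (\ref{eq:target}), (\ref{eq:nu_new}) and (\ref{eq:error}) give
\begin{equation}\label{eq:de}
\dot e=\zeta+\big(\varphi(\xi,t)-\bar\varphi\big)-v .
\end{equation}
Put $w=\zeta+\varphi(\xi,t)-\bar\varphi+a^2e/(2b^2)$. Since $Q<1$, we have $\|e\|_{2,T}\leq b$, and (\ref{eq:lip}) shows that $\|w\|_{2,T}\leq\|\zeta\|_{2,T}+B$. Furthermore,
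\begin{equation}\label{eq:dW}
a^2\frac{d}{dt}W(Q)=k(Q)\Big(2e\dot e+\frac{a^2}{b^2}e^2\Big)=2v(w-v).
\end{equation}
As $Q(t_0)=0$, integration gives
\[
0\leq a^2W(Q(T))\leq2\|v\|_{2,T}\|w\|_{2,T}-2\|v\|^2_{2,T}\leq\tfrac12\|w\|^2_{2,T}.
\]
Both inequalities in (\ref{eq:P3}) follow. \hfill$\Box$

\subsection{Proof of Theorem \ref{th:main}}

The closed loop has the states $(\bfx_i,\htheta_{I,i},\xi_i,r_i)$, $i=1,\dots,N$. Its right-hand side is continuous on the open set where all $Q_i<1$, and $Q_i(t_0)=0$. Take a maximal solution, defined on $[t_0,T^*)$.

Along this solution all $Q_j<1$, so (\ref{eq:premise}) holds for every $T<T^*$. By condition 2), $\|\bfx_i\|_{\infty,T}\leq R$ and $\|h_i\|_{2,T}\leq E$. Property P2) then bounds $\htheta_i$, $\|\tilde f_i\|_{2,T}$ and $\|\zeta_i\|_{2,T}$ independently of $T$. Property P3) does the same for $\|v_i\|_{2,T}$ and $W_i(Q_i(T))$. Since $W_i(Q)\to\infty$ as $Q\to1$, there is $\bar Q_i<1$ such that $Q_i\leq\bar Q_i$ on $[t_0,T^*)$.

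Suppose that $T^*<\infty$. The variables $\bfx_i$, $\xi_i$ and $r_i$ are bounded. So is $\htheta_{I,i}=\Gamma_i^{-1}\htheta_i-\psi_i\alphavec_i+\Psi_i$, by continuity on a compact set of $(\bfx_i,t)$. The graph of the solution then lies in a compact subset of the domain, which contradicts maximality. Hence $T^*=\infty$, and C1) follows.

By (\ref{eq:lip}) and (\ref{eq:de}), both $e_i$ and $\dot e_i$ belong to $L_2$, so $e_i\to0$. The function $r_i$ is non-decreasing and bounded. Thus $Q_i$ has a limit, which is at most $\bar Q_i$. Consequently $k_i(Q_i)$ converges and $v_i\to0$. This proves C2).

Under H\ref{h:phi} and H\ref{h:f}, the signals $\nu_i$, $u_i$ and $\dot\bfx_i$ are bounded, and $\dot{\htheta}_i=\Gamma_i\zeta_i\alphavec_i\in L_2$. The derivative of $\tilde f_i$ is therefore the sum of a bounded function and a function in $L_2$. Hence $\tilde f_i$ is uniformly continuous. Being in $L_2$, it tends to zero by Barbalat's lemma. \hfill$\Box$

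\subsection{Proof of Corollary \ref{cor}}

The domain of the closed loop is now given by $Q_i<1$ and $Q_i^o<1$. Take a maximal solution on $[t_0,T^*)$ and omit the index $i$. Condition 2) gives $R$ and $E$ as before. Since $Q^o<1$, we also have $\|\hat\bfx\|\leq R+1$ and $\|\tilde\bfx\|_{2,T}\leq1$. Equations (\ref{eq:error}) hold with $\alphavec(\hat\bfx,t)$ in place of $\alphavec$ and with
\[
\zeta=f(\hat\bfx,\thetavec,t)-f(\hat\bfx,\htheta,t)+h',\qquad
h'=h+f(\bfx,\thetavec,t)-f(\hat\bfx,\thetavec,t).
\]
If $L'$ is a Lipschitz constant of $f(\cdot,\thetavec,t)$ on the ball of radius $R+1$, then $\|h'\|_{2,T}\leq E+L'$. The proofs of P2) and P3) apply with $\hat\bfx$ and $h'$ in place of $\bfx$ and $h$. They bound $\htheta$, $\|\zeta\|_{2,T}$, $\|v\|_{2,T}$ and $W(Q)$ independently of $T$. The same is then true of $\|\tilde f\|_{2,T}=\|\zeta-h\|_{2,T}$.

The observer error satisfies $\dot{\tilde\bfx}=\bfd-k(Q^o)\tilde\bfx$. Computation (\ref{eq:dW}), with $a=b=1$ and scalar products in place of products, gives
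\[
W(Q^o(T))\leq\tfrac12\big(\|\bfd\|_{2,T}+\tfrac12\big)^2 .
\]
By continuity, $\bfd$ is bounded on every bounded subinterval of $[t_0,T^*)$. Hence $Q^o$ stays away from $1$ on such intervals, and the compactness argument above gives $T^*=\infty$. If $\bfd\in L_2$, then $Q^o$ stays away from $1$ on $[t_0,\infty)$. The proof of C2) is unchanged. \hfill$\Box$

\subsection{Proof of Theorem \ref{th:sharp}}

We first prove S1). Take a maximal solution on $[t_0,T^*)$, and let $Y$ be the vector with entries $\|\psi_i\|^2_{2,T}$, where $T<T^*$. Choose $\delta>0$ with $(1+\delta)\rho(M)<1$. By (\ref{eq:error}), $\dot\psi_i=-\varphi_i(\psi_i,t)+\zeta_i$. Condition 3), inequality (\ref{eq:P1}) and the integrated form of 4) give
\[
Y_i\leq(1+\delta)g_i^2\|\zeta_i\|^2_{2,T}+C'\leq(1+\delta)(MY)_i+C'',
\]
with constants independent of $T$. The matrix $(I-(1+\delta)M)^{-1}=\sum_{n\geq0}(1+\delta)^nM^n$ is non-negative, so $Y$ is bounded independently of $T$. This bounds $\|h_i\|_{2,T}$. Then (\ref{eq:P1}) bounds $\|\zeta_i\|_{2,T}$ and $\htheta_i$, and conditions 3) and 2) bound $\psi_i$ and $\bfx_i$. As in the proof of Theorem \ref{th:main}, $T^*=\infty$. Also $\tilde f_i=\zeta_i-h_i\in L_2$. Under H\ref{h:phi}, $\dot\psi_i$ is the sum of a bounded function and a function in $L_2$, so $\psi_i\to0$. The convergence of $\tilde f_i$ follows as in C3).

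We now prove S2). Let $\rho=\rho(M)>1$. By the Perron--Frobenius theorem there are $p_j\geq0$, not all zero, such that
\begin{equation}\label{eq:perron}
\sum_jM_{ij}p_j^2=\rho\,p_i^2\qquad\text{for all } i .
\end{equation}
Each system with $p_i=0$ can be taken to be $\dot x_i=u_i$, with $\psi_i=x_i$, $\alpha_i=0$ and $\varphi_i=\psi_i/g_i$, disconnected from the others. Equation (\ref{eq:perron}) still holds on the remaining indices, so we assume that all $p_i>0$. Every row of $(\beta_{ij})$ is then non-zero. Define
\[
F_i(s)=D_{i,1}s\ \text{ for } s\geq0,\qquad F_i(s)=D_is\ \text{ for } s<0 .
\]
The functions $F_i$ and $F_i^{-1}$ are strictly increasing and positively homogeneous. All secant slopes of $F_i$ lie in $[D_{i,1},D_i]$. We shall construct periodic profiles of the signals first, and then a system that generates them.

\medskip\noindent{\it Step 1. Profiles.}
We claim that there are $\epsilon>0$ and smooth positive $1$-periodic functions $y_i$ such that, with
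\[
z_i=\epsilon/y_i,\qquad H_i=\Big(\sum_j\beta_{ij}^2y_j^2\Big)^{1/2},
\]
we have, for all $i$,
\begin{equation}\label{eq:profiles}
\mean{y_i^2}<g_i^2\mean{z_i^2},\qquad\mean{z_iF_i^{-1}(H_i-z_i)}>0 .
\end{equation}
It suffices to find positive step functions with these properties. Their mollifications stay between the same positive bounds and converge almost everywhere, so the strict inequalities persist by dominated convergence.

Divide $[0,1)$ into intervals $I_1,\dots,I_N$ of equal length, and put $S_i=D_i+D_{i,1}$. On each interval let $q_i$ equal $S_i/(2D_{i,1})\geq1$ on a fraction $D_{i,1}/S_i$ of its length, and $S_i/(2D_i)\leq1$ on the rest. The averages of $q_i^2$ and of $q_iF_i^{-1}(1-q_i)$ over each interval are, respectively,
\begin{equation}\label{eq:q}
\frac{S_i}{4D_{i,1}}+\frac{S_i}{4D_i}=\kappa_i^2,\qquad
\frac{D_{i,1}-D_i}{4D_iD_{i,1}}+\frac{D_i-D_{i,1}}{4D_iD_{i,1}}=0 .
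\end{equation}
Choose $\chi\in(0,1)$ with $\chi^2\rho>1$, and define $y_i=\epsilon/z_i$, where
\[
z_i=\begin{cases}
\epsilon/p_i&\text{on } I_i,\\
\chi\beta_{ij}p_jq_i&\text{on } I_j \text{ if } \beta_{ij}>0,\\
\sqrt\epsilon&\text{on } I_j \text{ if } j\neq i \text{ and } \beta_{ij}=0 .
\end{cases}
\]
These cases are disjoint because $\beta_{ii}=0$. As $\epsilon\to0$, we have $\mean{y_i^2}\to p_i^2/N$. By (\ref{eq:perron}) and (\ref{eq:q}), $g_i^2\mean{z_i^2}\to\chi^2\rho\,p_i^2/N$. This gives the first inequality in (\ref{eq:profiles}) for small $\epsilon$.

On an interval $I_j$ with $\beta_{ij}>0$ we have $y_j=p_j$. Hence $H_i\geq\beta_{ij}p_j$ there, and
\[
z_iF_i^{-1}(H_i-z_i)\geq(\chi\beta_{ij}p_j)^2\,q_iF_i^{-1}(\chi^{-1}-q_i).
\]
By (\ref{eq:q}) and $\chi^{-1}>1$, the right-hand side has a positive average over $I_j$, independent of $\epsilon$. At least one such interval exists. On the other intervals, $z_iF_i^{-1}(H_i-z_i)\geq-z_i^2/D_i$, and this lower bound tends to zero with $\epsilon$. The claim follows.

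Since $H_i>0$, we can choose a smooth $1$-periodic function $s_i$ with
\[
F_i^{-1}(-z_i)\leq s_i\leq F_i^{-1}(H_i-z_i),
\]
uniformly as close to the upper bound as we wish. We fix it so that $\mean{s_iz_i}>0$. The continuous function $c_i=(z_i+F_i(s_i))/H_i$ takes values in $[0,1]$.

\medskip\noindent{\it Step 2. Target dynamics.}
By (\ref{eq:profiles}) we can fix $\sigma>0$ such that all the functions
\[
\omega_i=y_i^2/g_i^2-z_i^2+2\sigma\epsilon
\]
have negative mean. From now on $y_i,z_i,H_i,s_i,c_i,\omega_i$ are evaluated at $t/\tau$, where $\tau>0$ is small, and dots denote derivatives in $t$. Put
\[
\varphi_i(\psi,t)=\lambda_i(t)\psi,\qquad\lambda_i=\frac{z_i-\dot y_i}{y_i}-\sigma .
\]
These functions satisfy H\ref{h:phi}. To check condition 3), omit the index, let $\dot\psi=-\lambda\psi+\zeta$ with an arbitrary continuous input, and put $\eta=\psi/y$. Then $\dot\eta=(\sigma-\epsilon/y^2)\eta+\zeta/y$. Define $P$ by $\dot P=\mean{\omega}-\omega$, $P(t_0)=\epsilon$. Its derivative is $\tau$-periodic with zero mean, so $P=\epsilon+O(\tau)$ uniformly in $t$. Using $2P\eta\zeta/y\leq\zeta^2+P^2\eta^2/y^2$, we get
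\[
\begin{split}
\frac{d}{dt}(P\eta^2)+\frac{\psi^2}{g^2}-\zeta^2
&\leq\Big(\dot P+2\sigma P+\frac{P^2-2\epsilon P}{y^2}+\frac{y^2}{g^2}\Big)\eta^2\\
&=\big(\dot P+\omega+O(\tau)\big)\eta^2=\big(\mean{\omega}+O(\tau)\big)\eta^2 .
\end{split}
\]
For small $\tau$ the right-hand side is non-positive and $P\geq\epsilon/2$. Hence
\[
P(T)\eta(T)^2+g^{-2}\|\psi\|^2_{2,T}\leq\epsilon\,\eta(t_0)^2+\|\zeta\|^2_{2,T}
\]
for all $T$, which gives both estimates in 3).

\medskip\noindent{\it Step 3. Regressors.}
Let
\[
G_i(t)=\int_0^\infty\mathrm{e}^{-2\sigma t'}(s_iz_i)\Big(\frac{t-t'}{\tau}\Big)dt' .
\]
This function is smooth and $\tau$-periodic, and $\dot G_i+2\sigma G_i=s_iz_i$. Integration by parts shows that $G_i=\mean{s_iz_i}/(2\sigma)+O(\tau)$ uniformly in $t$. Fix $\tau$ so small that Step 2 applies and all $G_i$ are positive. Put $\vartheta_i=\sqrt{2\Gamma_iG_i}$ and $\alpha_i=s_i/\vartheta_i$. Then
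\begin{equation}\label{eq:vartheta}
\dot\vartheta_i+\sigma\vartheta_i=\Gamma_i(\dot G_i+2\sigma G_i)/\vartheta_i=\Gamma_iz_i\alpha_i .
\end{equation}

\medskip\noindent{\it Step 4. The interconnection.}
Consider
\[
\dot x_i=F_i(\alpha_i(t)\theta_i)+\frac{c_i}{H_i}\sum_j\beta_{ij}^2y_jx_j+u_i,\qquad\psi_i=x_i,
\]
with true parameters $\theta_i=0$. Condition 1) holds with $\Psi_i=0$, condition 2) is immediate, and 3) was checked in Step 2. Condition 4) follows from $0\leq c_i\leq1$ and the Cauchy--Schwarz inequality. Take
\[
x_i=\mathrm{e}^{\sigma t}y_i,\qquad\hat\theta_i=\mathrm{e}^{\sigma t}\vartheta_i .
\]
For these functions, $h_i=\mathrm{e}^{\sigma t}c_iH_i=\mathrm{e}^{\sigma t}(z_i+F_i(s_i))$ and $\tilde f_i=-\mathrm{e}^{\sigma t}F_i(s_i)$. Thus $\zeta_i=\mathrm{e}^{\sigma t}z_i$. The first equation in (\ref{eq:error}) holds by the definition of $\lambda_i$, and the second by (\ref{eq:vartheta}). With $\hat\theta_{I,i}=\hat\theta_i/\Gamma_i-x_i\alpha_i$ we therefore have a solution of (\ref{eq:plant}), (\ref{eq:control}), (\ref{eq:adapt}), (\ref{eq:nu_old}). It grows exponentially, because the $y_i$ are positive and periodic. This proves S2).

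In \cite{TvL} the couplings and the target dynamics may depend on time, but the drift may not. To meet this restriction, add a harmonic oscillator of period $\tau$ as the partition $\bfx_{i,1}$, start it on the unit circle, and write $\alpha_i$ as a smooth function of its state. Conditions 1)--4) and the growing solution are unaffected. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem{TvL} I. Tyukin and C. van Leeuwen. Decentralized adaptation in interconnected uncertain systems with nonlinear parametrization. arXiv:math/0606206, 2006.

\bibitem{finite} I. Tyukin, D. Prokhorov and C. van Leeuwen. Adaptive algorithms in finite forms. arXiv:math/0309254, 2003.

\bibitem{TPvL} I. Tyukin, D. Prokhorov and C. van Leeuwen. Adaptation and parameter estimation in systems with unstable target dynamics and nonlinear parametrization. {\it IEEE Trans. Automat. Control}, 52, 2007. arXiv:math/0506419.

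\bibitem{GS} D. T. Gavel and D. D. \v{S}iljak. Decentralized adaptive control: structural conditions for stability. {\it IEEE Trans. Automat. Control}, 34, 1989.

\bibitem{SS} L. Shi and S. K. Singh. Decentralized adaptive controller design for large-scale systems with higher order interconnections. {\it IEEE Trans. Automat. Control}, 37, 1992.

\bibitem{Jiang} Z.-P. Jiang. Decentralized and adaptive nonlinear tracking of large-scale systems via output feedback. {\it IEEE Trans. Automat. Control}, 45, 2000.

\bibitem{KK} I. Karafyllis and M. Krsti\'c. Beyond nonlinear small-gain design: DADS with partial-state feedback. arXiv:2605.21344, 2026.

\bibitem{IRS} A. Ilchmann, E. P. Ryan and C. J. Sangwin. Tracking with prescribed transient behaviour. {\it ESAIM Control Optim. Calc. Var.}, 7, 2002.

\bibitem{survey} T. Berger, A. Ilchmann and E. P. Ryan. Funnel control -- a survey. arXiv:2310.03449, 2023.

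\bibitem{LT} J. G. Lee and S. Trenn. Asymptotic tracking via funnel control. In {\it Proc. 58th IEEE Conference on Decision and Control}, 2019.

\bibitem{BHT} T. Berger, C. M. Hackl and S. Trenn. Asymptotic tracking by funnel control with internal models. arXiv:2310.15544, 2023.

\bibitem{Verginis} C. K. Verginis. Barrier integral control for global asymptotic stabilization of uncertain nonlinear systems under smooth feedback and transient constraints. arXiv:2409.04767, 2024.

\bibitem{BS} N. M. Boffi and J.-J. E. Slotine. Implicit regularization and momentum algorithms in nonlinearly parameterized adaptive control and prediction. arXiv:1912.13154.

\bibitem{WK} L. Wang and C. M. Kellett. Robust I\&I adaptive tracking control of systems with nonlinear parameterization: an ISS perspective. arXiv:2102.13411, 2021.

\bibitem{TGT} K. P. Tee, S. S. Ge and E. H. Tay. Barrier Lyapunov functions for the control of output-constrained nonlinear systems. {\it Automatica}, 45, 2009.

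\bibitem{HSK} B. Hassibi, A. H. Sayed and T. Kailath. $H^\infty$ optimality of the LMS algorithm. {\it IEEE Trans. Signal Process.}, 44, 1996.

\bibitem{Shamma} J. S. Shamma. Robust stability with time-varying structured uncertainty. {\it IEEE Trans. Automat. Control}, 39, 1994.

\bibitem{KvdS} S. Z. Khong and A. van der Schaft. The converse of the passivity and small-gain theorems for input-output maps. arXiv:1707.00148, 2017.

\end{thebibliography}

\end{document}
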